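\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf The price of pooling visits: sharp limits for recursively refitted survival forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a recursively refitted survival forest can distort the baseline survival curve when its leaves pool visits made at different times. We consider uncensored data and leaves that stay fixed across refits. With treatment as observed, the squared Wasserstein distance between the fitted and true lifetimes is at most four times the within-leaf sum of squares of the visit times, per patient. This needs no Markov or smoothness assumption, and the constant is attained. Now let $K$ equally spaced visits fill a study of length $\tau$, with each leaf confined to one of $W$ strata of $m\ge2$ visits. The worst-case error in truncated mean survival has order $\tau\min(1,\sqrt K/W)$. When $W=o(\sqrt K)$, a true value of $\tau$ can be fitted as $(\sqrt{8/\pi}+o(1))\tau W/\sqrt K$, and no lower. When $W/\sqrt K\to\infty$, the worst-case number of refits needed per stratum has a sharp cutoff of order $m^2\log(W/m)$. The worst-case error is also the worst-case regret for one randomized decision. If treatment is re-optimized at every visit, pooling only two consecutive visits can cost a third of the study length as $K\to\infty$.
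\end{abstract}

\noindent{\it Some keywords:} Dynamic Treatment Regimes, Indefinite Horizon, Survival Analysis, Random Forests, Data Pooling, Lower Bounds, Gambler's Ruin

\section{Introduction}

In this paper, we find the limits of data pooling in the dynamic treatment regime (DTR) estimator of She, Egberg and Kosorok (2025). That estimator divides follow-up into time strata and treats every visit in a stratum as one row of a survival forest. It then refits the forest repeatedly, appending to each visit the curve fitted at the next one. We ask how finely the leaves must resolve time, and how many refits are needed, when visits are numerous.

At a high level, the fitted curve describes an artificial patient who, before every visit, takes over the record of a random member of the same leaf. Each exchange moves the patient's clock forward or backward. These shifts cancel in the mean lifetime, but they do not cancel in the truncated mean, which is the criterion used to select treatments. Adding their absolute values over $K$ visits gives a bound of the order of the whole study length as soon as two visits are pooled. We show that the shifts accumulate like $\sqrt K$ in the worst case, and we identify that case.

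Cho et al.\ (2023) introduced the appending of survival curves, with a separate forest for each visit. She et al.\ (2025) pool the visits to handle long treatment sequences. Their consistency theorems concern a fixed maximum number of visits and leaves that shrink to points. The proof of their Lemma 1 allots each stratum as many fits as it has visits. However, these results do not describe what happens while a leaf still spans several visits.

Two exact identities are known for Markov models fitted to arbitrary processes. If time is recorded exactly, the fitted model reproduces the distribution of the state at each time (Derman and Strauch, 1966; Datta and Satten, 2001). If time is ignored, it reproduces the expected total occupation of each state (see Laroche and Tachet des Combes, 2023). The first identity gives the survival curve, and the second gives only its mean. Our first theorem covers the ground between them. Rosenberg et al.\ (2004) approximate a long sequence on a fixed finite set by a piecewise homogeneous chain, and Andrieux (2011) bounds the error of lumping a Markov chain. Neither gives a bound for lifetimes that is uniform over state spaces.

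In reinforcement learning, Gordon (1995) observed that fitted iteration with an averaging learner solves a derived Markov model, and Ernst et al.\ (2005) studied trees whose splits are held fixed. Error bounds for misspecified value functions appear in Tsitsiklis and Van Roy (1997), Amortila et al.\ (2023), Jia et al.\ (2024) and Li and Jiang (2026). These assume Markov dynamics and concern expected returns, whereas a survival forest fits the law of the lifetime.

Square-root behaviour is familiar for return times of random walks. Gurel-Gurevich and Nachmias (2013) bound their tails from below by a multiple of $t^{-1/2}$ on infinite graphs. Gaudilli\`ere and Landim (2014) compare a non-reversible chain with its symmetrization, and the single-stratum case of our Theorem 3 is close to that comparison. The chains considered here need not be reversible, and the times they spend in different strata can be dependent.

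To our knowledge, the sharp inequality of Theorem 1, the threshold and exact constant of Theorem 2, and the refitting cutoff of Theorem 4 are new. They do not contradict consistency at a fixed number of visits. They show which guarantees can hold uniformly in that number.

\section{Methods}

\subsection{Data Notation and Assumptions}

A patient's record $\omega$ has law $P$ and contains $N$ visits, where $1\le N\le K$. Visit $k$ has length $X_k$ and starts at time $B_k=\sum_{i<k}X_i$. The failure time is $T=\sum_{k\le N}X_k$, with survival function $S$. The criterion is the truncated mean $\phi(S)=\E\min(T,\tau)$. The law $P$ may be a population law or the empirical law of a sample.

\stmt{Assumption 1 (Complete follow-up).} There is no censoring, and visit lengths lie in a compact subset of $(0,\infty)$.

\stmt{Assumption 2 (Fixed cells).} Each visit carries one of finitely many labels, called its cell. The same cells are used in every refit, and the estimate in a cell uses all the visits in that cell.

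\medskip
A law for the labelled records is called a \emph{design}. Nothing else is assumed about how covariates, treatments and visit lengths depend on one another.

Assumption 2 covers two situations. The first is a forest whose splits are chosen once, by any rule and possibly from the same data. Attach an independent, uniformly chosen tree to each visit, and let the cell be the pair (tree, leaf). Averaging over the tree then gives the forest. The second is a summary history with finitely many values, all of which the forest separates. The cells are then these values, even if the trees are regrown at each refit.

The results after Theorem 1 use a regular schedule.

\stmt{Assumption 3 (Equal visits and strata).} Every visit has length one, and $\tau=K=Wm$ for integers $W\ge1$ and $m\ge2$. Stratum $l$ consists of visits $(l-1)m+1,\dots,lm$. Each cell lies in a single stratum.

\subsection{Method Overview}

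Write $x=(\omega,k)$ for a visit. Let $x^+=(\omega,k+1)$ if $k<N$, and let $x^+=\dagger$ denote failure if $k=N$. The pooled and baseline measures are
\[
\mu(f)=\E\sum_{k\le N}f(\omega,k),\qquad \nu(f)=\E f(\omega,1).
\]
Cells of measure zero are discarded. Let $\Pi f(x)$ be the $\mu$-average of $f$ over the cell of $x$, so that $\Pi$ is an orthogonal projection in $L^2(\mu)$.

Without censoring, the modified Kaplan--Meier product of Cho et al.\ (2023) telescopes to the average of the curves in a cell. Until Section 3.3, we leave treatment as observed and omit the maximization step. The successive fits are then
\[
S^{(j)}(t\mid\cdot)=\Pi\big[\,x\mapsto S^{(j-1)}\{t-X(x)\mid x^+\}\big],
\]
where $S^{(0)}(t\mid x)=S^{(j)}(t\mid\dagger)=I(t<0)$. This recursion describes the following process.

\stmt{Definition 1 (Spliced chain).} Draw $x_1$ from $\nu$. Given $x_j$, draw $y_j$ from $\mu$ conditioned on the cell of $x_j$, and set $x_{j+1}=y_j^+$. Stop on reaching $\dagger$. The \emph{fitted lifetime} is $\tilde T=\sum_jX(y_j)$, with survival function $\tilde S$.

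\medskip
By induction, the baseline curve $\nu\{S^{(j)}(t\mid\cdot)\}$ is the survival function of the sum of the first $j$ terms of $\tilde T$. It therefore equals $\tilde S$ on $[0,\tau)$ once $j$ times the minimum visit length reaches $\tau$. Under Assumption 3, $K$ fits suffice.

She et al.\ (2025) process the strata one at a time, starting with the latest. Each stratum receives an initial fit to the visit lengths, followed by $J$ refits. A refit appends the finished curve whenever the next visit belongs to a later stratum. This stops the spliced chain as soon as it completes $J+1$ steps in one stratum. We write $\tilde S_J$ for the resulting baseline curve, so that $\tilde S_J\le\tilde S$.

\section{Theoretical Properties}

\subsection{Accuracy of the forest}

We begin with the occupation identity mentioned in the introduction. All proofs are in the supplement.

\stmt{Lemma 1 (Occupation).} Under Assumptions 1--2, the number of steps of the spliced chain has a geometrically bounded tail from every starting cell, and
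$\sum_j\Pr(x_j\in\cdot)=\sum_j\Pr(y_j\in\cdot)=\mu$.

\medskip
Define the \emph{clock error}
\[
\cE=\mu\{(B-\Pi B)^2\}.
\]
For a forest fitted to $n$ patients, this is the within-leaf sum of squares of the visit times, averaged over trees and divided by $n$.

\stmt{Theorem 1 (Sharp stability of the pooled curve).} Under Assumptions 1--2, $\E\tilde T=\E T$, and the two lifetimes can be coupled so that
\[
\E(\tilde T-T)^2\le4\cE .
\]
The constant $4$ cannot be reduced. Moreover, $|\phi(\tilde S)-\phi(S)|\le\sqrt{\cE}$ for every $\tau$.

\medskip
If the visit times in each cell span at most $\tau/W$, the last bound is at most $\tau\sqrt{\E N}/(2W)$. Applied to the empirical law, the theorem compares the fitted and empirical survival curves in every sample. It places no condition on node size or dimension.

Equality in the coupling bound holds for the following design.

\stmt{Definition 2 (Tent design).} Under Assumption 3, let $N=K$ for every patient. At the $i$th visit of each stratum, a covariate takes the value $Z=\min(i,m+1-i)$. The cells are the pairs (stratum, $Z$).

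\stmt{Lemma 2 (The tent design is a gambler's ruin).} In the tent design, $\tilde T$ is a sum of $W$ independent copies of $R$, the time taken by a simple symmetric random walk started at $1$ to reach $\{0,m+1\}$. With $\rho_m=\cos\{\pi/(m+1)\}$,
\[
\E R=m,\qquad \mathrm{Var}(R)=\frac{m(m^2-1)}3,\qquad \E R^4\le24m^7,
\]
\[
\frac{\rho_m^t}{m}\le\Pr(R>t)\le2^{-t}\binom{t}{\lfloor t/2\rfloor},\qquad t=0,1,\dots
\]

Under Assumption 3 we have $T\le\tau$, so Theorem 1 gives
\begin{equation}
\phi(S)-\phi(\tilde S)=\E(\tilde T-K)_+\ge0. \label{loss}
\end{equation}
Let $\Delta(K,W)$ be the supremum of this error over all designs satisfying Assumptions 1--3.

\stmt{Theorem 2 (Number of strata).}
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that
\[
c\min\Big(1,\frac{\sqrt K}{W}\Big)\le\frac{\Delta(K,W)}\tau\le\min\Big(1,\frac{\sqrt K}{\sqrt{12}\,W}\Big).
\]
In particular, $\Delta(K,W)/\tau\to0$ if and only if $W/\sqrt K\to\infty$.
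\item[(b)] If $W/\sqrt K\to0$, then
\[
1-\frac{\Delta(K,W)}{\tau}=\Big(\sqrt{\frac8\pi}+o(1)\Big)\frac W{\sqrt K}.
\]
\end{enumerate}
The supremum is unchanged if every patient is required to live to $\tau$. The tent design attains the lower bound in (a) and the asymptotic value in (b).

\medskip
For discounted survival, the tent design is exactly the worst case at every $K$ and $W$.

\stmt{Theorem 3 (Exact extremality).} Suppose that Assumptions 1--3 hold and $N=K$ almost surely. For every $\gamma\in(0,1)$,
\[
\E\gamma^{\tilde T}\le(\E\gamma^R)^W .
\]
Equivalently, the tent design minimizes $\sum_{t\ge0}\gamma^t\tilde S(t)$ among these designs.

\subsection{Number of refitting iterations}

A real patient leaves a stratum within $m$ visits. The spliced chain can return to earlier visits, so it may need many more steps. Let $\Delta_J(K,W)$ be the supremum of $\phi(S)-\phi(\tilde S_J)$ under Assumptions 1--3.

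\stmt{Theorem 4 (Cutoff for the number of refits).} Let $W\ge m$ and put $\beta=(W/m)\rho_m^J$. There is an absolute constant $C$ such that
\[
1-\frac{1-(1-\beta/W)^W}{\beta}\le\frac{\Delta_J(K,W)}{\tau}\le\frac{\sqrt K}{\sqrt{12}\,W}+C\beta .
\]
If $W/\sqrt K\to\infty$, then $\Delta_J/\tau\to0$ if and only if $\beta\to0$, and $\Delta_J/\tau\to1$ if $\beta\to\infty$.

\medskip
Thus the transition takes place within $O(m^2)$ refits of
\[
J^*=\frac{\log(W/m)}{\log(1/\rho_m)},
\]
and $J^*\sim(2/\pi^2)\,m^2\log(W/m)$ when $m\to\infty$. About $m$ refits per stratum are enough when cells resolve the visit number. If cells are only known to lie within strata, the choice $J\le m$ gives $\Delta_J/\tau\to1$ as $W/\sqrt K\to\infty$, because $\rho_m^m$ is bounded away from zero.

\subsection{Accuracy of the value function}

The regret of a selected regime is the optimal truncated mean survival time minus the one that the regime achieves.

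In a \emph{single-decision trial}, patients are randomized at baseline between two arms. Each arm is a design satisfying Assumptions 1--3, no cell mixes the arms, and the arm with the larger $\phi(\tilde S)$ is selected.

With \emph{repeated decisions}, treatment is assigned by a fair coin at every visit, and cells are determined by the history and the current treatment. We use the single-forest version of the algorithm of She et al.\ (2025), with fixed cells. It makes $K$ fits to all visits, and each refit appends the next-visit curve of the treatment that maximizes $\phi$.

\stmt{Theorem 5 (Regret).}
\begin{enumerate}
\item[(a)] The supremum of the regret over single-decision trials is $\Delta(K,W)$.
\item[(b)] Fix $m\ge2$ and let $K\to\infty$. There are trials with repeated decisions, satisfying Assumptions 1--3, in which the regret is at least
\[
\Big(1-\frac m{2^m-1}-o(1)\Big)\tau .
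\]
\end{enumerate}

The fraction in (b) tends to $1/3$ for $m=2$ and to $4/7$ for $m=3$. Hence the positive half of Theorem 2 cannot be extended to maximization at every visit. The example uses the known fact that aggregation can distort transitions under a new policy (Jia et al., 2024). Here the distortion slows the patient's clock.

\section{Example with Ten Visits}

Take $K=10$ and one stratum, a schedule size used in the simulations of She et al.\ (2025). Every patient lives exactly ten time units, and a covariate follows the path $1,2,3,4,5,5,4,3,2,1$. Suppose that the leaves are the values of this covariate. The walk of Lemma 2 cannot reach $11$ in fewer than ten steps, so
\[
\phi(\tilde S)=\sum_{t=0}^92^{-t}\binom t{\lfloor t/2\rfloor}=\frac{1067}{256}\approx4.17,\qquad \phi(S)=10 .
\]
A correctly fitted arm in which every patient dies at time five would be preferred.

The $\sqrt K$ threshold comes from splitting on the covariate. If $N=K$ and the cells are the strata alone, the time spent in each stratum is geometric with mean $m$. The error is then at most $\tau/(2\sqrt W)$, which is small relative to $\tau$ for any diverging $W$.

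\section{Discussion}

Pooling with fixed cells preserves the mean lifetime, and its effect on the rest of the curve is controlled by $\cE$. Since $\cE$ is computed from the leaves, it can be reported with the forest and reduced by further splits on cumulative time.

Our upper bounds do not cover censoring or leaves that change between refits. Our lower bounds use prescribed cells. They apply to any forest that separates the values of a summary in which time is recorded only by stratum. They also rule out better guarantees based only on the time span of the leaves. We do not claim that log-rank splitting would select these cells when given exact visit times.

When $W$ is of order $\sqrt K$ or larger, we have determined $\Delta(K,W)$ only up to a constant factor. Theorems 1--3 suggest asking whether the tent design is extremal in convex order. That would give $\Delta(K,W)$ exactly, and we leave it open.

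\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amortila, P., Jiang, N., and Szepesv\'ari, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

Andrieux, D. (2011). Bounding the coarse graining error in hidden Markov dynamics. arXiv:1104.1025.

Cho, H., Holloway, S. T., Couper, D. J., and Kosorok, M. R. (2023). Multi-stage optimal dynamic treatment regimes for survival outcomes with dependent censoring. \emph{Biometrika}, 110:395--410.

Datta, S. and Satten, G. A. (2001). Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statistics \& Probability Letters}, 55:403--411.

Derman, C. and Strauch, R. E. (1966). A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics}, 37:276--278.

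Ernst, D., Geurts, P., and Wehenkel, L. (2005). Tree-based batch mode reinforcement learning. \emph{Journal of Machine Learning Research}, 6:503--556.

Gaudilli\`ere, A. and Landim, C. (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probability Theory and Related Fields}, 158:55--89.

Gordon, G. J. (1995). Stable function approximation in dynamic programming. \emph{International Conference on Machine Learning}.

Gurel-Gurevich, O. and Nachmias, A. (2013). Nonconcentration of return times. \emph{Annals of Probability}, 41:848--870.

Haagerup, U. and de la Harpe, P. (1992). The numerical radius of a nilpotent operator on a Hilbert space. \emph{Proceedings of the American Mathematical Society}, 115:371--379.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.

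Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics}, 104:1--19.

Laroche, R. and Tachet des Combes, R. (2023). On the occupancy measure of non-Markovian policies in continuous MDPs. \emph{International Conference on Machine Learning}.

Li, X. and Jiang, N. (2026). Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Modica, L. and Mortola, S. (1977). Un esempio di $\Gamma$-convergenza. \emph{Bollettino dell'Unione Matematica Italiana B}, 14:285--299.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. \emph{Journal of the European Mathematical Society}, 17:433--482.

Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. \emph{Michigan Mathematical Journal}, 13:289--291.

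Rosenberg, D., Solan, E., and Vieille, N. (2004). Approximating a sequence of observations by a simple process. \emph{Annals of Statistics}, 32:2742--2775.

She, J., Egberg, M., and Kosorok, M. R. (2025). An optimal dynamic treatment regime estimator for indefinite-horizon survival outcomes. arXiv:2501.18070.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42:674--690.
\par}

\newpage
\section*{\centering Supplementary Material}

Throughout, $Uf(x)=f(x^+)$ if $x^+\ne\dagger$, and $Uf(x)=0$ otherwise. Norms and inner products are those of $L^2(\mu)$. Every visit except the first has exactly one predecessor, so
\begin{equation}
\mu(Uf)=\mu(f)-\nu(f),\qquad \|Uf\|^2=\|f\|^2-\nu(f^2). \label{shift}
\end{equation}

\section*{Proof of Lemma 1}

The cells of $x_1,x_2,\dots$ form a finite Markov chain. Fix a cell. There are finitely many sequences of at most $K$ cells, so some set of visits in this cell, of positive measure, shares the same sequence of subsequent cells up to failure. Every transition along that sequence has positive probability for the chain. Thus $\dagger$ can be reached from every cell, which gives the geometric tail.

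Since $\mu\Pi=\mu$, (\ref{shift}) gives $\mu=\nu+\mu\Pi U$. Iterating,
\[
\mu=\sum_{i<j}\nu(\Pi U)^i+\mu(\Pi U)^j .
\]
The last term tends to zero, and $\nu(\Pi U)^i=\Pr(x_{i+1}\in\cdot)$. This proves the identity for the $x_j$. Applying $\Pi$ proves it for the $y_j$. $\Box$

\section*{Proof of Lemma 2}

Within a stratum, the cell of position $i$ is $\{i,m+1-i\}$. The next position is $i+1$ or $m+2-i$ with equal probability, where position $m+1$ means leaving the stratum. Under the reflection $i\mapsto m+1-i$, position $m+2-i$ corresponds to $i-1$. Up to this reflection, the chain is therefore a simple symmetric random walk absorbed at $\{0,m+1\}$. It enters every stratum at position $1$, so the times spent in the strata are independent copies of $R$.

The mean absorption time from $i$ is $i(m+1-i)\le m^2$. In particular, $\E R=m$. Summing the remaining time over the steps of the chain, and using Lemma 1 with $W=1$, gives
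\[
\E\frac{R(R+1)}2=\sum_{i=1}^mi(m+1-i)=\frac{m(m+1)(m+2)}6 .
\]
This yields the variance. For integers $q\ge2$, we have $R^q\le q\sum_{t=0}^{R-1}(R-t)^{q-1}$. The Markov property then gives $\E_iR^q\le q\,\E_iR\,\max_{i'}\E_{i'}R^{q-1}$, where subscripts denote starting points. Hence $\E R^4\le24m^7$.

The upper tail bound is the probability that a walk started at $1$ stays positive for $t$ steps, by the reflection principle. For the lower bound, $g_i=\sin\{i\pi/(m+1)\}\le1$ is an eigenfunction of the killed walk with eigenvalue $\rho_m$. Therefore $\Pr(R>t)\ge\rho_m^tg_1$, and $g_1\ge2/(m+1)\ge1/m$. $\Box$

\section*{Proof of Theorem 1}

We use a martingale decomposition based on a Poisson equation, as in Kipnis and Varadhan (1986).

Let $T'$ be the lifetime in the record containing the last $y_j$. By Lemma 1, the law of this visit is $\mu$ restricted to final visits. So $T'$ has the law of $T$. Lemma 1 also gives $\E\tilde T=\mu(X)=\E T$.

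Put $e=B-\Pi B$, so that $\|e\|^2=\cE$. We have $B(x_1)=0$. The length $X(y_j)$ equals $B(x_{j+1})-B(y_j)$ before the last step, and $T'-B(y_j)$ at the last step. Since $x_j$ and $y_j$ share a cell,
\[
D:=\tilde T-T'=\sum_j\{B(x_j)-B(y_j)\}=\sum_j\{e(x_j)-e(y_j)\}.
\]
Let $h(x)$ be the expectation of the last sum when the chain starts at $x$. This function is bounded by Lemma 1, and conditioning on the first step gives
\[
h=e+\Pi Uh .
\]
Set $u=Uh-\Pi Uh$. By orthogonality,
\[
\|h\|^2=\|e\|^2+\|\Pi Uh\|^2,\qquad \|Uh\|^2=\|u\|^2+\|\Pi Uh\|^2 .
\]
Subtracting and using (\ref{shift}), we obtain
\begin{equation}
\|u\|^2+\nu(h^2)=\|e\|^2. \label{energy}
\end{equation}

Next, telescoping gives
\[
D-h(x_1)=\sum_j\{e(x_j)-e(y_j)+Uh(y_j)-h(x_j)\}=\sum_j(u-e)(y_j).
\]
The summands are bounded, and they are martingale differences because $\Pi(u-e)=0$. By Lemma 1 and (\ref{energy}),
\[
\E D^2=\nu(h^2)+\|u-e\|^2=2\|e\|^2-2\langle u,e\rangle\le4\|e\|^2 .
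\]
Since $\E D=0$, both $\E D_+$ and $\E D_-$ equal $\E|D|/2\le\sqrt\cE$. The difference $\min(\tilde T,\tau)-\min(T',\tau)$ lies between $-D_-$ and $D_+$, which proves the bound for $\phi$.

In the tent design, the mean position in every cell is $(m+1)/2$, so $\cE=K(m^2-1)/12$. Also $T=K$, and Lemma 2 gives $\E(\tilde T-K)^2=K(m^2-1)/3=4\cE$. $\Box$

\section*{Proof of Theorem 2}

\underline{Reduction to $N=K$.} Extend each record with artificial visits $N+1,\dots,K$, using one new cell for each visit number. The new spliced chain follows the old one and then makes $K-T'\ge0$ further steps. By (\ref{loss}), the error does not decrease. Thus
\begin{equation}
K-\Delta(K,W)=\inf\{\E\min(\tilde T,K):\ N=K\text{ almost surely}\}. \label{inf}
\end{equation}

\noindent\underline{Part (a).} The midpoint of the visit times of a stratum is constant on each cell. Since $\Pi B$ minimizes squared error among such functions, $\cE\le K(m^2-1)/12$. Theorem 1 gives $\Delta\le m\sqrt{K/12}$, and $\Delta\le\tau$ is trivial.

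For the tent design, Lemma 2 gives
\begin{equation}
\E\min(\tilde T,K)\le W\,\E\min(R,K)\le W\sum_{t<K}2^{-t}\binom t{\lfloor t/2\rfloor}. \label{tent}
\end{equation}
The summand is at most $(t+1)^{-1/2}$, so the right side is at most $2W\sqrt K$. If $m\ge16W$, the error is therefore at least $K/2$.

If $m<16W$, put $Y=\tilde T-K$, a sum of $W$ independent centred variables. Then $\E Y^2\ge Wm^3/4$, and
\[
\E Y^4\le25Wm^7+3(\E Y^2)^2\le C_0(\E Y^2)^2
\]
for an absolute constant $C_0$. By H\"older's inequality, the error satisfies
\[
\E Y_+=\frac{\E|Y|}2\ge\frac{(\E Y^2)^{3/2}}{2(\E Y^4)^{1/2}}\ge\frac{m\sqrt K}{4\sqrt{C_0}} .
\]
As $m\sqrt K=\tau\sqrt K/W$, this proves (a).

\medskip
\noindent\underline{Part (b).} The summand in (\ref{tent}) is asymptotic to $\sqrt{2/(\pi t)}$. Hence the infimum in (\ref{inf}) is at most $(1+o(1))W\sqrt{8K/\pi}$. We prove the reverse inequality for an arbitrary sequence of designs with $N=K$. The argument follows a concave functional along a Markov semigroup, in the spirit of Mossel and Neeman (2015). Its derivative is bounded by a discrete form of the inequality of Modica and Mortola (1977).

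\medskip
\noindent\emph{Step 1: continuous time.} Give each step of the chain an independent standard exponential duration, and let $T^\circ$ be the total. Jensen's inequality gives
\[
\E\min(\tilde T,K)\ge M:=\E\min(T^\circ,K).
\]
Since $2>\sqrt{8/\pi}$, we need only consider designs with $M\le2W\sqrt K$.

Let $v_s(x)=\Pr(T^\circ\le s\mid x_1=x)$ and $v_s(\dagger)=1$, and write $v_s^+(x)=v_s(x^+)$. The function $v_s$ is constant on cells, increases with $s$, and lies in $(0,1)$ at every visit for $s>0$. It solves
\[
\partial_sv_s=\Pi v_s^+-v_s,\qquad v_0=0 .
\]
Telescoping along each record gives $\partial_s\mu(v_s)=1-\nu(v_s)=\Pr(T^\circ>s)$. Hence $\mu(v_K)=M$.

The state $x_j$ is the first visit of stratum $l$ exactly once, when the chain enters that stratum. By Lemma 1, its law at that moment is the law of the corresponding visit of a real patient. The remaining time is at most $T^\circ$, so for $0<s\le K$ and every $l$,
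\begin{equation}
\E\{1-v_s(\omega,(l-1)m+1)\}\le\Pr(T^\circ>s)\le\frac{2W\sqrt K}s. \label{entry}
\end{equation}

\noindent\emph{Step 2: a concave function.} Let $\xi$ be standard normal with density $p$, and put $G(z)=\Pr(|\xi|>z)$. For $\sigma\in(0,1)$, set $r=\sqrt{(1-\sigma)/\sigma}$ and
\[
\Psi_\sigma(v)=\E\min\{v,G(r|\xi|)\},\qquad 0\le v\le1 .
\]
Then $0\le\Psi_\sigma(v)\le v$. At $v=G(z)$ we have $\Psi_\sigma'(v)=1-G(z/r)$. Thus $\Psi_\sigma$ is increasing, strictly concave and continuously differentiable on $[0,1]$. Using $1+r^2=1/\sigma$ and $dr/d\sigma=-1/(2r\sigma^2)$, we find
\[
a(v):=-\Psi_\sigma''(v)=\frac{p(z/r)}{r\,p(z)},
\]
\[
b(v):=\partial_\sigma\Psi_\sigma(v)=\frac{2}{r\sigma^2}\int_{z/r}^\infty y\,p(ry)\,p(y)\,dy=\frac{2p(z)p(z/r)}{r\sigma}.
\]
Both functions are positive and continuous on $(0,1)$, and $b$ is increasing. For every $\sigma$,
\begin{equation}
\int_0^1\sqrt{2a(v)b(v)}\,dv=\frac4{r\sqrt\sigma}\int_0^\infty p(z/r)p(z)\,dz=\sqrt{\frac2\pi}. \label{const}
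\end{equation}

Define $d(y,v)=\Psi_\sigma(v)+\Psi_\sigma'(v)(y-v)-\Psi_\sigma(y)\ge0$ and $\mathcal I(\sigma)=\mu\{\Psi_\sigma(v_{\sigma K})\}$. Then $0\le\mathcal I(\sigma)\le M$. There are finitely many cells, so $\mathcal I$ is continuously differentiable on $(0,1)$. Write $w_k=v_{\sigma K}(\omega,k)$ and $w_{K+1}=1$. Since $\Psi_\sigma'(v_{\sigma K})$ is constant on cells, $\Pi$ drops out of the derivative:
\begin{align}
\mathcal I'(\sigma)&=\E\sum_{k=1}^K\big\{b(w_k)+K\Psi_\sigma'(w_k)(w_{k+1}-w_k)\big\}\notag\\
&\ge\E\sum_{k=1}^K\big\{b(w_k)+Kd(w_{k+1},w_k)\big\}\ge0. \label{deriv}
\end{align}
The term omitted in the second line is $K\,\E\{\Psi_\sigma(1)-\Psi_\sigma(w_1)\}\ge0$.

\medskip
\noindent\emph{Step 3: the contribution of one visit.} Fix $\sigma$ and $\eta\in(0,1/2)$. Let
\[
F(v)=\int_{[0,v]\cap[\eta,1-\eta]}\sqrt{2ab}.
\]
We claim that for all sufficiently large $K$, all $v\in(0,1)$ and all $y\in(0,1]$,
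\begin{equation}
b(v)+Kd(y,v)\ge(1-\eta)\sqrt K\,|F(y)-F(v)|. \label{mm}
\end{equation}
By uniform continuity, choose $\kappa\in(0,\eta/2)$ with the following property. On any subinterval of $[\eta/2,1-\eta/2]$ of length at most $\kappa$, the minimum of each of $a$ and $b$ is at least $1-\eta$ times its maximum.

If $|y-v|\ge\kappa$, strict concavity and compactness bound $d(y,v)$ below by a positive constant. Then (\ref{mm}) holds for large $K$, since $F$ is bounded. If $|y-v|<\kappa$ and $F(y)\ne F(v)$, both points lie in $[\eta/2,1-\eta/2]$. Let $a_0$ be the minimum of $a$ between them. Then
\[
b(v)+Kd(y,v)\ge b(v)+\tfrac12Ka_0(y-v)^2\ge\sqrt{2Ka_0b(v)}\,|y-v|,
\]
and the choice of $\kappa$ gives (\ref{mm}). The case $F(y)=F(v)$ is immediate.

\medskip
\noindent\emph{Step 4: the contribution of one stratum.} Call stratum $l$ \emph{good} for a record if $w_{(l-1)m+1}$ and $w_{lm+1}$ are both at least $1-\eta$. By (\ref{entry}) and Markov's inequality, this fails with probability at most $4W/(\eta\sigma\sqrt K)$, which tends to zero uniformly in $l$.

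Consider the $m$ terms of (\ref{deriv}) belonging to a good stratum. If some $w_k$ in it is at most $\eta$, then $F(w_k)$ moves from $F(1)$ to $0$ and back. By (\ref{mm}), the terms sum to at least $2(1-\eta)F(1)\sqrt K$. Otherwise they sum to at least $mb(\eta)$. This is larger still for large $K$, because $m/\sqrt K=\sqrt K/W\to\infty$.

Summing over strata, letting $\eta\downarrow0$ after $K\to\infty$, and using (\ref{const}), we obtain
\[
\liminf\frac{\mathcal I'(\sigma)}{W\sqrt K}\ge2\sqrt{\frac2\pi}\qquad\text{for every }\sigma\in(0,1).
\]
Finally, $M\ge\int_0^1\mathcal I'(\sigma)\,d\sigma$ and $\mathcal I'\ge0$. Fatou's lemma gives $\liminf M/(W\sqrt K)\ge\sqrt{8/\pi}$. $\Box$

\section*{Proof of Theorem 3}

Let $g_i=\E_i\gamma^R$ for the walk of Lemma 2, and put $\lambda=\E\gamma^R$. Then $g_0=g_{m+1}=1$ and $g_1=g_m=\lambda$. Also $g_{i-1}+g_{i+1}=2g_i/\gamma$ for $1\le i\le m$. For real numbers $f_1,\dots,f_{m+1}$,
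\begin{equation}
2f_if_{i+1}\le\frac{g_{i+1}}{g_i}f_i^2+\frac{g_i}{g_{i+1}}f_{i+1}^2. \label{amgm}
\end{equation}
Summing over $i=1,\dots,m$ gives
\begin{equation}
2\sum_{i=1}^m\Big(f_if_{i+1}-\frac{f_i^2}\gamma\Big)\le\lambda f_{m+1}^2-\frac{f_1^2}\lambda. \label{path}
\end{equation}

Now let $f(x)=\E(\gamma^{\tilde T}\mid x_1=x)$ and $f(\dagger)=1$, and write $f^+(x)=f(x^+)$. Then $f=\gamma\Pi f^+$. Fix a stratum. Let $f_1,\dots,f_m$ be the values of $f$ along a patient's visits in that stratum, and let $f_{m+1}$ be its value at the successor of the last of them. The product of $f$ and the indicator of the stratum is constant on cells. Integrating it against $\Pi f^+-f/\gamma=0$ shows that the left side of (\ref{path}) has mean zero. Therefore
\[
\E f_1^2\le\lambda^2\,\E f_{m+1}^2 .
\]
The value $f_{m+1}$ is the next stratum's $f_1$, and it equals $1$ after the last stratum. Iterating gives $\nu(f^2)\le\lambda^{2W}$, so $\E\gamma^{\tilde T}=\nu(f)\le\lambda^W$. The equivalent form follows from $\sum_t\gamma^t\tilde S(t)=(1-\E\gamma^{\tilde T})/(1-\gamma)$ and Lemma 2. $\Box$

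\section*{Proof of Theorem 4}

\underline{Upper bound.} For a bounded operator $L$ on a complex Hilbert space, let $w(L)=\sup_{\|f\|=1}|\langle Lf,f\rangle|$. We use Berger's power inequality: $w(L^j)\le w(L)^j$ for every positive integer $j$ (Pearcy, 1966).

Work in the complex space $L^2(\mu)$ restricted to stratum $l$, whose measure is at most $m$. Let $U_l$ be $U$ killed on leaving this stratum. Apply (\ref{amgm}) to the moduli $|f_i|$ for $1\le i<m$, now with $g_i=\sin\{i\pi/(m+1)\}$. This gives the classical inequality (see Haagerup and de la Harpe, 1992)
\[
\Big|\sum_{i<m}f_{i+1}\bar f_i\Big|\le\rho_m\sum_{i\le m}|f_i|^2 .
\]
Apply it to each record, with $f_i=0$ after failure, and take expectations. It follows that $w(U_l)\le\rho_m$, and hence $w(\Pi U_l\Pi)\le\rho_m$.

Let $R_l$ be the number of steps that the unstopped chain takes in stratum $l$. Then $(R_l-j)_+$ counts the indices $i$ for which both $x_i$ and $x_{i+j}$ lie in that stratum. By Lemma 1, the identity $\Pi1=1$ and the power inequality,
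\[
\E(R_l-j)_+=\langle(\Pi U_l\Pi)^j1,1\rangle\le m\rho_m^j,\qquad j\ge0 .
\]
Put $C=\sup_{m\ge2}\rho_m^{-m^2}$, which is finite because the sequence tends to $e^{\pi^2/2}$. If $J\ge m^2$, Markov's inequality with $j=J-m^2$ gives $\Pr(R_l>J)\le C\rho_m^J/m$. The chain is then stopped with probability at most $C\beta$. If $J<m^2$, this bound is trivial, since $C\beta\ge W/m\ge1$. Thus $\phi(\tilde S)-\phi(\tilde S_J)\le C\beta\tau$, and Theorem 2(a) completes the upper bound.

\medskip
\noindent\underline{Lower bound.} In the tent design, Lemma 2 shows that each stratum stops the chain independently with probability at least $\rho_m^J/m=\beta/W$. Each stratum that is entered contributes at most $m$ in expectation. Hence
\[
\frac{\phi(\tilde S_J)}\tau\le\frac1W\sum_{l=0}^{W-1}\Big(1-\frac\beta W\Big)^l=\frac{1-(1-\beta/W)^W}\beta .
\]
The right side decreases in $\beta$ and is at most $1/\beta$. For fixed $\beta>0$, it tends to $(1-e^{-\beta})/\beta<1$ as $W\to\infty$. The limiting statements follow. $\Box$

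\section*{Proof of Theorem 5}

\underline{Part (a).} By (\ref{loss}), the fitted value of each arm lies between its true value minus $\Delta(K,W)$ and its true value. The regret is therefore at most $\Delta(K,W)$.

Conversely, take any design with positive error as the first arm. Its fitted value satisfies $1\le\phi(\tilde S)<\phi(S)\le K$. For small $\varepsilon>0$, give the second arm a lifetime in $\{1,\dots,K\}$ with mean $\phi(\tilde S)+\varepsilon$, and use one cell per visit number. Its clock error is zero, so it is fitted exactly and selected. The regret is $\phi(S)-\phi(\tilde S)-\varepsilon$.

\medskip
\noindent\underline{Part (b).} Fix $\varepsilon\in(0,1/10)$ and let $W_0=\lceil(1+\varepsilon)K/(2^m-1)\rceil$. Denote the treatments by $A_k\in\{0,1\}$. The first treatment determines the lifetime:
\[
N=\lfloor(1-\varepsilon)K\rfloor\ \text{ if }A_1=1,\qquad N=(W_0+1)m\ \text{ if }A_1=0 .
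\]
For large $K$, the second lifetime is the shorter one. Let the covariate $Z_k$ equal $1$ if all earlier treatments in the current stratum were $1$, and $0$ otherwise. In particular, $Z_k=1$ at the first visit of a stratum. If $A_1=1$ or the visit is in the first stratum, its cell is $(A_1,k,A_k)$. Every other visit has cell (stratum, $Z_k$, $A_k$).

After $j\le K$ fits, all fitted lifetimes are at most $j$, so $\phi$ is their mean. The algorithm therefore performs exact $K$-step dynamic programming for the spliced chain with treatment as a control. The fitted value of $A_1=1$ is $\lfloor(1-\varepsilon)K\rfloor$. The fitted value of $A_1=0$ is at least that of choosing treatment $1$ at all later steps.

In a cell with $Z_k=A_k=1$, position $i$ of the stratum has weight proportional to $2^{-i}$. Its successor has $Z=1$, unless it is $\dagger$, and it leaves the stratum only when $i=m$. Under constant treatment $1$, the chain thus leaves at each step with probability
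\[
\frac{2^{-m}}{\sum_{i=1}^m2^{-i}}=\frac1{2^m-1}.
\]
Its lifetime is $m$ plus a sum of $W_0$ independent geometric variables with mean $2^m-1$. By the law of large numbers, this exceeds $K$ with probability tending to one. The fitted value of $A_1=0$ is therefore $(1-o(1))K$, and that treatment is selected for large $K$. The regret is
\[
(1-\varepsilon)K-\frac{(1+\varepsilon)mK}{2^m-1}-O(m).
\]
Letting $\varepsilon$ tend to zero sufficiently slowly proves the claim. $\Box$

\end{document}
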